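# A note on exponential delay from remixing in Gibbs sampling for nonparametric mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobar's Gibbs sampler for Dirichlet process mixtures is commonly accelerated by redrawing the value of every cluster after each sweep. We construct one fixed model with a bounded kernel in which, for i.i.d. data from the model, this step raises the worst-case total variation mixing time of the systematic scan sampler from $O(n\log n)$ to $e^{\Theta(n)}$. The model is artificial, and the slow starting configuration has extremely small posterior probability. We show that the latter feature is unavoidable.

*Key words and phrases*: Dirichlet process, Gibbs sampler, mixing time, extra updates.

## 1 Introduction.

Posterior distributions in Dirichlet process mixture models are usually explored by simulation. The sampler of Escobar (1994), here called algorithm A, updates the latent parameters one at a time. It cannot move a value shared by several observations in a single step. Algorithm B (MacEachern, 1994; Bush and MacEachern, 1996) therefore adds a *remixing* step, which redraws every such value from its conditional distribution.

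Petrone, Roberts and Rosenthal (1998), henceforth PRR, studied both algorithms from arbitrary starting points. For a bounded kernel they obtained the same bound for each, of order $e^{O(n\log n)}$ iterations for $n$ observations. For a constant likelihood they showed that the random scan version of A needs only the equivalent of $O(n\log n)$ sweeps. They raised the hope of stronger results for B, and suggested multimodality as a possible obstacle.

We show that B can be exponentially *slower* than A. In the model of Section 2, A mixes in $O(n\log n)$ sweeps from every starting point (Theorem 1), while B needs $e^{cn}$ iterations from a certain two-cluster start (Theorem 2). When the constants in the hypotheses of PRR are held fixed, $e^{O(n)}$ iterations always suffice (Theorem 3). So their bound for B can be improved to exponential order and no further, even among models where A meets their constant-likelihood bound. We also show that the delay is at most polynomial from warm starts (Theorem 4), and for binomial and normal mixtures with polynomially bounded data (Section 4).

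The closest earlier work concerns extra updates. Peres and Winkler (2013) proved that these cannot hurt a monotone system started from an extreme state, and Holroyd (2011) showed that in other systems they can increase the distance to stationarity. Ding and Peres (2013) showed that bounded changes of edge weights can alter a mixing time by a factor nearly logarithmic in the number of states. For mixtures and related models, Woodard and Rosenthal (2013), Tosh and Dasgupta (2014) and Jonasson (2026) derive slow mixing from bottlenecks or competing modes, while Ascolani, Manildo and Zanella (2026) study diffusive behaviour on polynomial time scales. Our slow chain has no exponential bottleneck, since it contracts in $L^2$ at an inverse polynomial rate. We know of no earlier example in which remixing causes a superpolynomial delay.

## 2 The Markov chains.

Let $G\sim\mathcal D(MG_0)$ be a Dirichlet process, with $M>0$ fixed and $G_0$ non-atomic. Draw $\theta_1,\dots,\theta_n$ independently from $G$, and then each $X_i$ from $f(\cdot\mid\theta_i)$. Write $\pi$ for the posterior law of $(\theta_1,\dots,\theta_n)$ and $Z$ for the marginal likelihood. Put $f_0(x)=\int f(x\mid\theta)\,G_0(d\theta)$. As in PRR, assume $f(x_i\mid\theta)\le J$ and $m=\min_i f_0(x_i)>0$. Indices sharing a value form a *cluster*, and the partition into clusters is the *configuration*.

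**Algorithm A.** An iteration is one sweep: for $i=1,\dots,n$ in turn, draw $\theta_i$ from
$$\frac1{\Delta_i}\,f(x_i\mid\theta)\Big(MG_0+\sum_{l\ne i}\delta_{\theta_l}\Big)(d\theta),\qquad \Delta_i=Mf_0(x_i)+\sum_{l\ne i}f(x_i\mid\theta_l).\tag{1}$$
A draw from the $G_0$ term is called *fresh*.

**Algorithm B.** An iteration is one sweep of A followed by remixing. Each cluster $S$ independently receives a new value from the law proportional to $\prod_{i\in S}f(x_i\mid\theta)\,G_0(d\theta)$. (If this measure is zero, the old value is kept.) This is the standard form of the method, Algorithm 2 of Neal (2000).

Write $P_A,P_B$ for the kernels and $\|\cdot\|$ for total variation distance. The mixing time $\tau_A$ is the least $k$ such that $\|\mu_0P_A^k-\pi\|\le1/4$ for every initial distribution $\mu_0$, and $\tau_B$ is defined likewise.

**The model.** Fix the constants
$$\eta=10^{-2},\qquad p=10^{-5},\qquad a=10^{-4},\qquad \Lambda=128/a^4,\qquad T=2\Lambda+2 .$$
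On $[0,1]$ with Lebesgue measure, choose a set $R$ of measure $p$ and fair bits $b_0(x),b_1(x),\dots$, all mutually independent. For $s\ge0$ and $j\in\{0,1\}$ define the *mask*
$$\chi_{s,j}=I\{b_s=j\}+\epsilon_s\,I\{b_s\ne j,\ b_{s+1}=j\},\qquad \epsilon_0=0,\quad \epsilon_s=e^{-s}\ \ (s\ge1).$$
Define *profiles* $w_s$ and $v$ on $[0,1]$ as follows.

| Profile | Off $R$ | On $R$ |
|---|---|---|
| $w_0$ | $2$ | $2$ |
| $w_s$, for $s\ge1$ and $T\nmid s$ | $\eta$ | $\eta$ |
| $w_s$, for $s\ge1$ and $T\mid s$ | $a^2$ | $a^4/4$ |
| $v$ | $2a^2$ | $8$ |

For each $(s,j)$ there are two components of *index* $s$: the *plain* component $\chi_{s,j}w_s$ and the *decoy* $\chi_{s,j}v$. Each integrates to at most one. We make it a density on $[0,2]$ by spreading the missing mass uniformly on $(1,2]$. The two plain components of index $0$ are called *true*. Plain components whose index is a positive multiple of $T$ are called *weak*.

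Let $G_0$ be uniform on $\Theta=(0,1)$. Cut $\Theta$ into intervals, called *cells*, one for each component, and let $f(\cdot\mid\theta)$ be the component whose cell contains $\theta$. Plain and decoy cells of index $s$ have respective lengths
$$\omega_s=C_0\exp(-e^s)\qquad\text{and}\qquad\omega_s\exp(-\log^2(s+1)),$$
where $C_0$ normalises. Thus
$$\omega_{s+1}\le\omega_s\exp(-e^s),\qquad G_0(\text{index}\ge s)\le8\omega_s.\tag{2}$$

The data $x_1,x_2,\dots$ are i.i.d. uniform on $[0,1]$, which is the equal mixture of the two true components. Nothing above depends on $n$. We may take $J=8$, and $m\ge2\omega_0$.

## 3 Results.

We begin with two tools. Put $L=\lceil e^{n/10^4}\rceil$ and $s_n=\lceil2\log n\rceil$. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, the following statements hold almost surely for all large $n$ and all $j,j'\in\{0,1\}$.

* **(D1)** At most $2pn$ observations lie in $R$. At least $2\lceil n/5\rceil$ lie off $R$ and have $b_0=j$.
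* **(D2)** For $t\le3L$ and $0\le s\le t-2$, at least $n/10$ observations have $b_t=j$ and $b_s=b_{s+1}=j'$.
* **(D3)** For $t\le3L$ and every $i$, $\ \#\{l<i:b_t(x_l)=j\}+\#\{l>i:b_{t+1}(x_l)=j\}\ge n/3$.
* **(D4)** For $s\le s_n$, all partial sums of the sequences $(\chi_{s,j}I_R)(x_i)$ and $(\chi_{s,j}I_{R^c})(x_i)$ are within $n^{2/3}$ of their means.

For instance, (D2) consists of at most $36L^2$ conditions, each failing with probability at most $e^{-n/800}$. It is a cover-free property of the kind studied by Kautz and Singleton (1964). In Theorems 1 and 2 we fix data satisfying (D1)–(D4), and probabilities refer to the algorithms.

The second tool controls growth during a sweep.

**Lemma 1** *Let $y\ge0$, and let $\lambda_1,\dots,\lambda_n\ge0$ be constants with average $\lambda$. Let $\xi_i\in\{0,1\}$ be adapted random variables with partial sums $S_i$, such that $\mathbf P(\xi_i=1\mid\text{past})\le\lambda_i(y+S_{i-1})/n$. Then $\mathbf ES_n\le(e^\lambda-1)y$, and for $\delta>0$,*
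$$\mathbf P\big(S_n>(e^\lambda-1)y+e^\lambda\delta n\big)\le e^{-\delta^2n/2}.$$

**Proof.** The first claim follows from $\mathbf E(y+S_i)\le(1+\lambda_i/n)\,\mathbf E(y+S_{i-1})$. By the maximal form of Azuma's inequality, outside an event of probability $e^{-\delta^2n/2}$ we have
$$S_i\le\delta n+\sum_{l\le i}\lambda_l(y+S_{l-1})/n\quad\text{for all }i.$$
The discrete Gronwall inequality then gives $y+S_n\le(y+\delta n)e^\lambda$. $\diamond$

Under algorithm A a cluster never changes its value, and the true values take over.

**Theorem 1** *In the model of Section 2, for each $M>0$ there is a constant $C$ such that, almost surely, $\tau_A\le Cn\log n$ for all large $n$.*

**Proof.** Start anywhere, and put $\alpha=M\omega_0$.

*True values spread.* Fix $j$, and consider the indices $i$ with $x_i\notin R$ and $b_0(x_i)=j$. At such an observation the $j$th true component equals $2$, and every other component is at most $\eta$. Suppose $n\ge M$ and at least $y$ other coordinates lie in the $j$th true cell. Then (1) selects that cell with probability at least
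$$\frac{y+\alpha}{y+\alpha+\eta n}\ge\min\Big\{\frac{y+\alpha}{2\eta n},\frac12\Big\}.$$
By (D1), the first $\lceil n/5\rceil$ and the last $\lceil n/5\rceil$ of these indices form disjoint groups, which the sampler passes through alternately. Let $V_r$ count the selections of the $j$th true cell in the $r$th pass. During this pass the other group is unchanged, so we may take $y=V_{r-1}$. Since $1-e^{-1}>0.6$,
$$\mathbf E(e^{-V_r}\mid\text{past})\le\exp\big(-\min\{6(V_{r-1}+\alpha),\,0.06n\}\big)\le e^{-\alpha}e^{-V_{r-1}}+e^{-0.06n}.$$
Hence $\mathbf P(V_r<n/20)=O(e^{-n/100})$, uniformly for $r\ge n/\alpha$.

Discard the first $k_0=\lceil n/\alpha\rceil$ sweeps. At any update $i$, one of the two groups for $j=b_0(x_i)$ is between passes and does not contain $i$. So, except with exponentially small probability, $\Delta_i\ge n/10$ throughout the next $n$ sweeps.

*Other values disappear.* In each of these $n$ sweeps, count the updates producing a value that is not true. Stop counting for good if ever $\Delta_i<n/10$. If a sweep begins with $W$ such values, Lemma 1 applies with $y=W+M$, with $\lambda_i=80$ on $R$, and with $\lambda_i=10\eta$ off $R$. By (D1), $\lambda\le0.2$, so the expected count is at most $(W+M)/2$.

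The expected count in the last sweep but one is therefore at most $M+1$. With probability at least $1/2$ this count is at most $2M+2$. In that case the last count is zero with probability at least
$$\prod_i\big(1-\lambda_i(3M+2)/n\big)\ge e^{-(3M+2)}$$
for large $n$. Thus, with probability at least $c_0=e^{-(3M+2)}/3$, after $k_0+n$ sweeps every $\theta_i$ lies in a true cell, necessarily the one numbered $b_0(x_i)$.

*Coupling.* Run two copies independently until this time. With probability at least $c_0^2$, both have the vector of cells just described. An update can be performed by first choosing a cell, and then either drawing a fresh value in it or copying a uniformly chosen other coordinate in it. The probabilities of these choices depend only on the vector of cells. From now on we can therefore use the same choices and fresh values in both copies, as in Theorem 2 of PRR.

After $k$ further sweeps, condition on the history of cells and trace a coordinate backwards through the copying steps. The copies agree there unless this line reaches the start of the coupling without a fresh draw. Such a line lies in a true cell and has at least $k$ steps, each of which is fresh with probability at least $\alpha/(\alpha+n)$. For $k=\lceil(1+n/\alpha)\log 2n\rceil$, a union bound shows that all coordinates agree with probability at least $1/2$.

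So any two copies meet within $O(n\log n)$ sweeps with probability at least $c_0^2/2$. Repeating a bounded number of times proves the theorem. $\diamond$

Under algorithm B, two large and badly fitting clusters can act as a clock, whose index drops by one at each remixing. Once in every $T$ sweeps they fit $R$ especially badly, so their competitors recruit mostly from $R$. Remixing then gives these competitors decoy values, and they shrink during the following sweeps.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. In the model of Section 2, for each $M>0$, almost surely for all large $n$ there is an initial distribution $\mu_0\ll\pi$, supported on a two-cluster configuration, such that*
$$\|\mu_0P_B^k-\pi\|\ge1-e^{-cn}\qquad\text{for all }k\le e^{cn}.$$

**Proof.** Put $\Gamma=e^\Lambda$, $\beta=a^4/64$ and $h=\sqrt{\log n}$. A small absolute constant $\delta>0$ will be chosen in Step 6. An event is *negligible* if for large $n$ its probability is at most $e^{-c'n}$, where $c'>0$ depends only on $\delta$.

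Call a state a *$t$-state* if the following two conditions hold.

* It has two *clock* clusters $K_0,K_1$, where $K_j$ has a value in the plain cell $(t,j)$ and $K_j\subseteq\{i:b_{t+1}(x_i)=j\}$.
* All other clusters, called *minor*, have index at most $s_n$.

Let $D$ be the number of minor clusters. Let $N$, $Y$ and $Y^\circ$ be the total sizes of all minor clusters, of the plain ones and of the weak ones, respectively. Primes denote values one iteration later.

Choose a multiple $t_0$ of $T$ in $[2L,3L]$. Let $\mu_0$ be the law of the $t_0$-state with no minor clusters and with clock values uniform in their cells. This state has positive likelihood, so $\mu_0\ll\pi$.

In Steps 1–5 we study an iteration from a $t$-state with $L<t\le3L$ and $N\le\beta n$.

*Step 1: sizes during the sweep.* Regard newly opened clusters as minor. Halt the sweep as soon as one of the following occurs:

(i) $N$ plus the number of updates that have produced minor values exceeds $\beta n$;

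(ii) some $i$ joins $K_j$ although $b_t(x_i)\ne j$;

(iii) a fresh value of index above $s_n$ is drawn.

All counts below refer to the sweep up to halting. Before halting, (D3) shows that each clock cluster contains at least $n/3-\beta n\ge n/4$ indices other than the one being updated. Also $8(\beta n+M)\le na^4/4$. Therefore
$$nw_t(x_i)/4\le\Delta_i\le2nw_t(x_i).\tag{3}$$
At each update, (ii) has probability at most $4e^{-t}$, and by (2), (iii) has probability $O(e^{-n^2})$. Both are negligible over the sweep.

By (3), $8/\Delta_i\le\Lambda/n$. Take a given family of minor clusters of initial total size $y$, together with all clusters opened during the sweep. Apply Lemma 1 with $y+M$ in place of $y$ and with $\lambda_i=\Lambda$. Outside a negligible event, the number of indices joining these clusters is at most
$$\Gamma(y+2\delta n).\tag{4}$$
We use this for three families: all minor clusters, the plain ones and the weak ones.

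If $T\nmid t$, we also apply Lemma 1 to the existing decoy clusters alone, with $\lambda_i=4v(x_i)/\eta$. By (D1), $\lambda\le400(16p+2a^2)<0.1$. Outside a negligible event, the number of indices joining them is at most
$$N/2+2\delta n.\tag{5}$$

*Step 2: there are few clusters.* Put $z=e^h$ and let $F$ count the fresh draws. Each update is fresh with probability at most $\Lambda M/n$, so
$$\mathbf Ez^{2F}\le\exp(\Lambda Mz^2)=\exp(n^{o(1)}).$$

Suppose $D\ge n/h$. Since $N\le n/2$, at least $n/(2h)$ minor clusters have size at most $h$. Let $U_i$ count those among them whose value has not been selected in the first $i$ updates. A value that is never selected disappears, so a completed sweep has $D'\le D-U_n+F$.

At update $i$, this count drops by one with probability at most $rU_{i-1}$, where $r=\Lambda h/n$, and otherwise is unchanged. For $0<x<1$, Bernoulli's inequality gives
$$\mathbf E\big((1-x)^{U_i}\mid\text{past}\big)\le\big(1-x(1-r)\big)^{U_{i-1}}.$$
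Iterate this from $1-x=z^{-2}$, and use $(1-r)^n\ge e^{-2\Lambda h}$. We obtain
$$\mathbf Ez^{-2U_n}\le\exp\big(-ne^{-2\Lambda h}/(4h)\big)=\exp(-n^{1-o(1)}).$$
By the Cauchy–Schwarz inequality, $\mathbf Ez^{F-U_n}\le1$.

If instead $D<n/h$, then $z^D\le e^n$ and $D'\le D+F$. So in both cases
$$\mathbf E\big(z^{D'};\text{ no halt}\big)\le z^D+e^{2n}.\tag{6}$$
In Steps 3 and 4 we assume $D,D'\le4n/h$. This will be justified by (6) in Step 6.

*Step 3: recruitment from $R$.* Call an existing minor cluster *biased* if it is a decoy, or if $T\mid t$ and it is plain but not weak. If $w$ is the profile of a biased cluster, the table shows that $w/w_t$ is at least $4/a^2$ times as large on $R$ as off $R$.

Put $\psi=\log(v/2)$, so that $\psi-1\ge1/3$ on $R$ and $\psi-1\ge-20$ off $R$. We claim that, outside a negligible event, every family $\mathcal S$ of biased clusters satisfies
$$\sum_{i\text{ joins }\mathcal S}\big(\psi(x_i)-1\big)\ge-\delta n.\tag{7}$$

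Fix $\mathcal S$. For $S\in\mathcal S$, let $n_S(i)$ be its size at update $i$, excluding $i$. If $S$ has mask $\chi$ and profile $w$, put
$$\phi_S=\chi\,\frac w{w_t}\Big(\frac16I_R-80I_{R^c}\Big).$$
By (1) and (3), the contribution of update $i$ to (7) has conditional mean at least $n^{-1}\sum_{S}n_S(i)\phi_S(x_i)$.

The mask is independent of $R$, and $4p/(6a^2)>80$. Hence $\int_0^1\phi_S\ge0$. By (D4), the centred partial sums of $\phi_S(x_i)$ are $O(n^{2/3})$, uniformly in $S$. Moreover,
$$\sum_Sn_S(i)\le n,\qquad\sum_S|n_S(i+1)-n_S(i)|\le2.$$
Summation by parts shows that, on every trajectory, the conditional means add up to at least $-O(n^{2/3})$.

The contributions are bounded by $20$ in absolute value, so by Azuma's inequality the failure of (7) for this $\mathcal S$ is negligible. There are at most $2^D=e^{o(n)}$ families, and the claim follows.

*Step 4: remixing the minor clusters.* Condition on a sweep that did not halt. Each minor cluster has a value of index at most $s_n$, whose likelihood at each member is positive and hence at least $e^{-s_n}a^4/4$. Compare with its present cell and use (2). The probability that it receives an index above $s_n$ is at most
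$$8\exp\big(-e^{s_n}+\log^2(s_n+1)\big)\,(32e^{s_n}/a^4)^n\le\exp\big(-n^2+O(n\log n)\big).$$
So it is negligible that any minor cluster does so.

For a minor cluster $S$, put $\rho_S=\prod_{i\in S}v(x_i)/w_s(x_i)$ if it receives a plain value of index $s\le s_n$, and $\rho_S=0$ otherwise. A plain component and its decoy have the same mask, so
$$\mathbf P\big(S\text{ receives plain }(s,j)\big)\prod_{i\in S}\frac{v(x_i)}{w_s(x_i)}=e^{\log^2(s+1)}\,\mathbf P\big(S\text{ receives decoy }(s,j)\big).$$
Summing gives $\mathbf E\rho_S\le e^{\log^2(s_n+1)}$. By independence,
$$\mathbf E\prod_S(1+\rho_S)\le\exp\big(O(D'(\log\log n)^2)\big)=e^{o(n)}.$$
Thus $\prod_S(1+\rho_S)\le e^{\delta n}$ outside a negligible event. In that case $\sum_S\log\rho_S\le\delta n$ over *every* family of minor clusters that become plain.

This has two consequences. First, $v/w_s\ge2$ for a weak profile, so
$$(Y^\circ)'\le2\delta n.\tag{8}$$
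Second, $\log(v/w_s)\ge\psi$ for all $s$. So the sum of $\psi(x_i)$ over the members of the biased clusters that become plain is at most $\delta n$. Subtracting (7) for this family, we find that
$$\text{the biased clusters that become plain have total size at most }2\delta n.\tag{9}$$

*Step 5: remixing the clock.* After a sweep that did not halt, $K_j$ is the set $\{i:b_t(x_i)=j\}$ with at most $\beta n$ indices removed. The mask $\chi_{s,j'}$ vanishes where $b_s=b_{s+1}=1-j'$. By (D2), every mask of index at most $t-2$ vanishes at some member of $K_j$. So does $\chi_{t-1,1-j}$, by (D2) with $s=t-2$ and $j'=j$. On the other hand, $\chi_{t-1,j}\ge e^{-t}$ throughout $K_j$.

The only competitors of the plain cell $(t-1,j)$ are therefore its decoy and the cells of index at least $t$. Relative to that plain cell, their total conditional probability is at most
$$e^{-\log^2t}(32/a^4)^n+8\exp(-e^{t-1})(32e^t/a^4)^n.$$
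This is negligible because $\log t\ge n/10^4$. Together with Step 4, this shows that the new state is a $(t-1)$-state.

*Step 6: iteration.* Start from $\mu_0$ and consider at most $L$ iterations. Declare failure if one of the negligible events above occurs, or if a completed sweep leaves more than $4n/h$ minor clusters. Until failure or halting, (4), (5), (8) and (9) give
$$\begin{aligned}
N'&\le\Gamma(N+2\delta n),&Y'&\le6\Gamma\delta n&&\text{if }T\mid t,\\
N'&\le N/2+\Gamma(Y+4\delta n),\quad&Y'&\le\Gamma(Y+4\delta n)\quad&&\text{if }T\nmid t.
\end{aligned}$$
Initially $N=Y=Y^\circ=D=0$. The bound on $Y$ is reset every $T$ iterations, so $Y\le C_1\delta n$ throughout. Since $2^{T-1}\ge2\Gamma$, a full period starting at a multiple of $T$ takes $N$ to at most $N/2+C_2\delta n$. Hence $N\le C_3\delta n$ throughout. The constants $C_1,C_2,C_3$ depend only on $\Gamma$ and $T$.

Now choose $\delta$ so that $C_3\delta+\Gamma(C_3+2)\delta<\beta$. By (4), condition (i) cannot then occur without failure. Conditions (ii) and (iii) are themselves failures. So there is no halting without failure.

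By (6), the expectation of $z^{D'}$ after the $k$th sweep, on the event of no earlier failure or halt, is at most $1+ke^{2n}\le e^{3n}$. Since $z^{4n/h}=e^{4n}$, the probability of first failing at that sweep through having too many clusters is at most $e^{-n}$. Thus, for an absolute constant $c_1>0$ and all $k\le L$, the state at time $k$ is a $(t_0-k)$-state with probability at least $1-ke^{-c_1n}$.

Such a state contains a value of index at least $L$. The configuration of singletons gives $Z\ge(Mm/(M+n))^n$. So by (2),
$$\pi(\text{some value has index}\ge L)\le8^{n+1}n\,\omega_L/Z\le e^{-n}.$$
The theorem follows with $c=\min\{c_1/3,10^{-4}\}$. $\diamond$

**Remark.** The delay is visible in ordinary output. Throughout these $e^{cn}$ iterations, with high probability, the density estimate $n^{-1}\sum_if(\cdot\mid\theta_i)$ gives mass at most $\eta+\beta<0.02$ to the interval $[0,1]$, which contains all the data.

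For a matching order of magnitude we modify the argument of PRR. They retain only those sweeps in which every draw is fresh. We also allow copies of values drawn earlier in the same sweep.

**Theorem 3** *There is $q_*>0$, depending only on $M$ and an upper bound $\kappa$ for $J/m$, such that for every model, every $\mu_0$ and $P\in\{P_A,P_B\}$,*
$$\|\mu_0P^k-\pi\|\le(1-q_*^{\,n})^k.$$
*In particular, $\tau_B=e^{\Theta(n)}$ almost surely in the model of Section 2.*

**Proof.** Drop the terms $l>i$ from the numerator of (1), and use $\Delta_i\le J(M+n-1)$. The urn representation of Blackwell and MacQueen (1973) gives, from any state,
$$P_A(\theta,\cdot)\ge\frac{Z}{J^n}\prod_{i=1}^n\frac{M+i-1}{M+n-1}\;\pi(\cdot)\ge\frac Z{J^n}\Big(\frac{\min(M,1)}e\Big)^n\pi(\cdot).$$
Remixing preserves $\pi$, so the same bound holds for $P_B$.

The set $E_i=\{\theta:f(x_i\mid\theta)\ge m/2\}$ has $G_0(E_i)\ge1/(2\kappa)$. The beta law of $G(E_i)$ gives $\mathbf E\log G(E_i)\ge\Psi(M/2\kappa)-\Psi(M)$, where $\Psi$ is the digamma function. By Jensen's inequality,
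$$Z\ge(m/2)^n\,\mathbf E\prod_iG(E_i)\ge\big(\tfrac m2\,e^{\Psi(M/2\kappa)-\Psi(M)}\big)^n.$$
Thus $P(\theta,\cdot)\ge q_*^{\,n}\pi(\cdot)$ for a suitable $q_*$, which gives the bound. The last assertion follows from Theorem 2. $\diamond$

Finally, we show that an exponential delay requires a start with doubly exponentially small posterior probability.

**Theorem 4** *For every model, if $\mu_0\le H\pi$ for a constant $H$, then*
$$\|\mu_0P_B^k-\pi\|\le\tfrac12H^{1/2}\exp\Big(-\frac k{32n^2\tau_A}\Big).$$
*Suppose also that some set $E$ with $G_0(E)\ge\gamma>0$ has $f(x_i\mid\theta)\ge\gamma J$ for all $\theta\in E$ and all $i$. Then $\tau_B\le Cn^3\log(2n/\gamma)\,\tau_A$, where $C$ depends only on $M$.*

**Proof.** Following Liu, Wong and Kong (1994), view the updates as orthogonal projections on the mean-zero subspace of $L^2(\pi)$. Number the coordinate projections so that $P_A=Q_n\cdots Q_1$. Then $P_B=P_AQ_0$, where $Q_0$ is conditional expectation given the configuration, so $\|P_B\|_2\le\|P_A\|_2$.

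After $4\tau_A$ sweeps of A, the distance to $\pi$ is at most $1/16$ from every state. So the operator $P_A^{4\tau_A}-\pi$ has norm at most $1/8$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation its $L^2$ norm is at most $1/2$. Hence $\|(I-P_A)^{-1}\|_2\le8\tau_A$.

Given $u$ of mean zero, put $g_0=(I-P_A)^{-1}u$, $g_i=Q_ig_{i-1}$ and $d_i=g_{i-1}-g_i$. Then $u=\sum_id_i$, and
$$\sum_i\|d_i\|_2^2=\|g_0\|_2^2-\|g_0-u\|_2^2\le16\tau_A\|u\|_2^2.$$
Since $Q_id_i=0$, we have $\|u\|_2^2=\sum_i\langle d_i,u-Q_iu\rangle$. By the Cauchy–Schwarz inequality,
$$\|u\|_2^2\le16\tau_A\sum_i\|u-Q_iu\|_2^2.$$

We combine this with a standard estimate for products of projections (cf. Badea, Grivaux and Müller, 2012; Gaitonde and Mossel, 2024). Put $u_0=u$ and $u_i=Q_iu_{i-1}$. As $u_i$ lies in the range of $Q_i$,
$$\|u-Q_iu\|_2^2\le\|u-u_i\|_2^2\le n\sum_l\|u_{l-1}-u_l\|_2^2=n\big(\|u\|_2^2-\|P_Au\|_2^2\big).$$
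Therefore $\|P_B\|_2^2\le\|P_A\|_2^2\le1-1/(16n^2\tau_A)$. The first claim follows because $\|d\mu_0/d\pi-1\|_2\le H^{1/2}$.

Under the additional hypothesis, every cluster $S$ has integrated likelihood at least $\gamma(\gamma J)^{|S|}$. Every configuration has prior probability at least $(\min(M,1)/(M+n))^n$, and $Z\le J^n$. So every configuration has posterior probability at least $1/H$, where
$$H=\Big(\frac{M+n}{\gamma^2\min(M,1)}\Big)^n.$$
After one iteration of B, the values have their posterior conditional law given the configuration. The law of the state is then at most $H\pi$, and the first claim applies. $\diamond$

## 4 Examples.

We apply these results to the three classes of models considered by PRR.

**(a) Binomial mixtures.** Fix $G_0$, and suppose that each observation involves at most $l$ trials. Choose $\epsilon>0$ with $G_0([\epsilon,1-\epsilon])\ge1/2$. The kernel is at least $\epsilon^l$ on this interval, so Theorem 4 gives $\tau_B\le Cn^3(l+\log n)\,\tau_A$ for every data set.

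**(b) Normal mixtures.** Fix $G_0$, with variances bounded away from zero, and take $E$ compact with $G_0(E)\ge1/2$. Theorem 4 gives $\tau_B\le Cn^3(1+\log n+\max_ix_i^2)\,\tau_A$.

**(c) Finite mixtures.** For this class no polynomial comparison depending only on $n$, $M$ and $J/m$ is possible. In the model of Section 2, delete the components of index above $3L$ and renormalise $G_0$. This gives a finite mixture of known densities, now depending on $n$. The remaining cell masses change by a common factor $1+o(1)$, and the proofs of Theorems 1 and 2 apply unchanged.

## 5 Final remarks.

Remixing cannot increase the $L^2$ norm of the transition operator, yet it can increase the worst-case mixing time exponentially. In our model, Theorem 1 and the proof of Theorem 4 give $1-\|P_B\|_2\ge c''/(n^3\log n)$ for some $c''>0$. The delay therefore differs from the one anticipated by PRR: an exponential bottleneck for B would, by the same argument, make A exponentially slow too.

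The constants in Theorem 2 are extremely unfavourable, and we draw no conclusion about practical sample sizes. The proof also uses the systematic scan with remixing after every sweep. We do not know whether a similar delay occurs for the random scan, or for the version of MacEachern's algorithm in which the cluster values are integrated out.
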